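# Trading Mind Changes for Success Probability in Inductive Inference of Total Recursive Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $l_k(p,q)$ be the least $l$ such that every class of total recursive functions identifiable with probability $p$ and at most $k$ mind changes is identifiable with probability $q$ and at most $l$ mind changes.

It is proved that for fixed $1/2\le p<1$ and $0<q\le1$ we have $l_k(p,q)=Rk+O(k^{4/5})$. The rate $R$ is $\frac qp$ if $q\le p$, is $\frac{3q-1}{3p-1}$ if $p<q<1$, and is $\frac{4}{3p-1+(\sqrt5-2)\max(0,\,3-5p)}$ in the deterministic case $q=1$.

For $p<1/2$ the rate is determined if $q\le p$, if $q=1$, or if $1/p$ is an integer. For $q=1$ it is expressed through the value of an explicit one-dimensional game. In the remaining cases it is estimated within a factor $1+p/2$. The deterministic rate is also found for error probability $2^{-\theta k}$, where $0<\theta<1$.

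## 1 Introduction

A strategy reads the values $f(0),f(1),\dots$ of a total recursive function and occasionally outputs a hypothesis, that is, a program in a fixed Gödel numbering. It identifies $f$ if it outputs finitely many hypotheses and the last one computes $f$. A probabilistic strategy also tosses a fair coin, and we call an infinite sequence of tosses a *path*. We write $U\in EX_k(p)$ if some strategy with at most $k$ mind changes identifies every $f\in U$ with probability at least $p$. The deterministic counterpart is $EX_k$.

Kriķis and Freivalds [9] showed that $EX_k(p)=EX_k$ exactly when $p>1-\frac1{2^{k+2}-1}$. In particular $EX_k(1)=EX_k$. So randomness can be removed for free only if the error is exponentially small in $k$. We ask what its removal costs at an ordinary error probability such as $1/3$. More generally, we ask for the cost of passing from any success probability to any other:
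$$l_k(p,q)=\min\{\,l : EX_k(p)\subseteq EX_l(q)\,\}.$$

The answer is given in Figure 1 and proved in Theorem 5. The function $D$ is defined in Section 3. It satisfies $D(p)\sim4/p$ as $p\to0$.

| | $q\le p$ | $p<q<1$ | $q=1$ |
|---|---|---|---|
| $\frac35\le p<1$ | $\frac qp$ | $\frac{3q-1}{3p-1}$ | $\frac4{3p-1}$ |
| $\frac12\le p\le\frac35$ | $\frac qp$ | $\frac{3q-1}{3p-1}$ | $\frac4{3p-1+(\sqrt5-2)(3-5p)}$ |
| $p=\frac13,\frac14,\dots$ | $\frac qp$ | $\frac{2q-p-pq}{p(1-p)}$ | $D(p)$ |
| other $p<\frac12$ | $\frac qp$ | the entry above, within a factor $1+\frac p2$ | $D(p)$ |

*Figure 1: The rate of growth of $l_k(p,q)$ in $k$*

For $p\ge1/2$ the rate jumps at $q=1$. For example, starting from $p=2/3$ and a large $k$, every fixed $q<1$ is reached with fewer than $2k$ mind changes. A deterministic strategy needs about $4k$. Starting from $p=1/2$, the corresponding numbers are $4k$ and $(2+2\sqrt5)k$.

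Probabilistic strategies with few mind changes were introduced by Freivalds [8] and by Wiehagen, Freivalds and Kinber [12]. The papers [9] and [6] study when $EX_k(p)=EX_k(q)$ for the same $k$; see also [1, 2] for $k=0$. Trade-offs involving teams, probability and mind changes were studied in [10, 11]. We know of no earlier determination of the rate for $p<q$.

Several of our tools have earlier sources. Voting among the hypotheses of a simulated strategy comes from [8, 9]. Keeping programs undefined until the opponent commits itself is familiar from finite identification [7], and inclusion problems are treated as games in [3]. Section 7 adapts Berlekamp's volume argument [4] and the binomial weights of [5].

We use the following conventions.

- We count hypotheses, so $k$ mind changes mean $k+1$ hypotheses. Such a bound can be enforced on all inputs and paths by suppressing further output.
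- Strategies are slowed down to make at most $|\sigma|$ steps on an input string $\sigma$. Decidable events about their behaviour on $\sigma$ then have computable rational probabilities.
- The *current hypothesis* at $\sigma$ is the last one output on $\sigma$. The average number of hypotheses output on $\sigma$ is $e(\sigma)$.
- A finite *team* of deterministic strategies is regarded as the probabilistic strategy that runs a uniformly chosen member.
- We write $x^+=\max(0,x)$.

## 2 Transition from average to worst-case bounds

It is easier to control the average number of hypotheses than the maximum. Write $U\in AV_E(p)$ if some strategy identifies every $f\in U$ with probability at least $p$ and outputs on average at most $E$ hypotheses on it. Clearly $EX_k(p)\subseteq AV_{k+1}(p)$. The converse holds after a small loss of probability.

**Lemma 1** *If $E\ge1$ and $k\ge E+5E^{4/5}$, then $AV_E(p)\subseteq EX_k(p-2E^{-1/5})$.*

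**Proof.** Let $F$ witness $U\in AV_E(p)$, and put $s=\lceil E^{1/5}\rceil$. Divide the prefixes $\sigma$ of $f\in U$ into epochs according to $\lfloor e(\sigma)/s\rfloor$. This division does not depend on coin tosses. There are at most $E/s+1$ epochs, and the last is infinite.

At the start of each epoch the new strategy draws a fresh path of $F$ and outputs its current hypothesis, if there is one. It then repeats the hypotheses output on that path during the epoch, but at most $s^2$ of them.

The numbers of hypotheses repeated in different epochs are independent and at most $s^2$. Their sum has mean at most $E$, and hence variance at most $s^2E$. By Chebyshev's inequality it exceeds $E+\sqrt{s^3E}$ with probability at most $1/s$. By Markov's inequality the limit $s^2$ is exceeded in the last epoch with probability at most $1/s$.

Outside these two events, the new strategy ends with the final hypothesis of the last path drawn, and it outputs at most $E+\sqrt{s^3E}+E/s+1\le k$ hypotheses. Suppress all hypotheses after the $(k+1)$-st. □

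## 3 Transition from probabilistic to deterministic identification

### 3.1 Live Paths

In this section and the next, $F$ witnesses $U\in AV_E(p)$, the number $u\in(0,p)$ is rational, and $H=1/u-1$. The *mass* of a set of paths is its probability divided by $u$.

A program is *refuted by* $\sigma$ if, within $|\sigma|$ steps, it returns at some argument $y<|\sigma|$ a value other than $\sigma(y)$. A path is *live* at $\sigma$ if it has a current hypothesis that is not refuted by $\sigma$. Let $1+a(\sigma)$ be the mass of the live paths. Then
$$a(\sigma)\le H,\qquad 1+a(\sigma)\le e(\sigma)/u .$$

For $\sigma\subseteq\tau$ put $\nu(\sigma,\tau)=(e(\tau)-e(\sigma))/u$. This bounds the mass of the paths that output a hypothesis between $\sigma$ and $\tau$. Let $d(\sigma,\tau)$ be the mass of the paths live at $\sigma$ whose hypothesis at $\sigma$ is refuted by $\tau$. A path live at $\tau$ either has a new hypothesis or was live at $\sigma$ and remains unrefuted. Therefore
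$$a(\tau)\le a(\sigma)+\nu(\sigma,\tau)-d(\sigma,\tau).\tag{1}$$

Call $\sigma$ *ready* if $a(\sigma)\ge0$. For $f\in U$, the probability of already holding a final and correct hypothesis tends to a limit of at least $p$. So all sufficiently long prefixes of $f$ are ready.

### 3.2 The Threshold Game

We extend any function $V$ on $[0,H]$ to the real line by $V(a)=V(0)-a$ for $a<0$ and $V(a)=V(H)$ for $a>H$. For $a\in[0,H]$ define
$$(TV)(a)=\min_{0\le x\le1}\max\{V(a-x),\ 1-x+V(a+1-x)\}.$$
Let $V_0=0$ on $[0,H]$ and $V_{t+1}=TV_t$. Informally, $V_t(a)$ is the mass of new hypotheses that $F$ needs in order to force $t$ more mind changes from a deterministic strategy. The definition makes sense for all real $H\ge0$.

**Lemma 2**

*(a) $V_t$ is nonincreasing and $a+V_t(a)$ is nondecreasing. Every $a\in[0,H]$ has a* balance point *$x\in[0,1]$ with*
$$V_{t+1}(a)=V_t(a-x)=1-x+V_t(a+1-x).$$
*For rational $a$ and $H$ a rational balance point can be computed.*

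*(b) The limit $\kappa(H)=\lim V_t(0)/t$ exists, and $t\kappa(H)\le V_t(0)\le t\kappa(H)+H$. Moreover $|\kappa(H)-\kappa(H')|\le|H-H'|$.*

*(c) For $H>0$ we have $\frac14\le\kappa(H)\le\frac14+\frac1{2H}$. For $H\le1$,*
$$\kappa(H)=\tfrac14\left(2-H+(\sqrt5-2)(3H-2)^+\right).$$

**Proof.** (a) Both monotonicity properties are preserved by $T$ and by the extension. When $V$ has them, the first term in the maximum is nondecreasing in $x$ and the second is nonincreasing. The first equals $V(a)$ at $x=0$, and the second equals $V(a)$ at $x=1$. So they cross, and every crossing attains the minimum. For rational $H$ the functions $V_t$ are piecewise linear with computable rational coefficients.

(b) $T$ is monotone and commutes with adding constants. Hence $V_t(0)$ is subadditive in $t$ and $V_t(H)$ is superadditive. The two differ by at most $H$, so they have a common rate $\kappa$, and $V_t(H)\le t\kappa\le V_t(0)$. By induction, the extended functions $V_t$ for $H$ and for $H'$ differ everywhere by at most $t|H-H'|$.

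(c) If a bounded function $V$ satisfies $TV\ge V+c$, then $\kappa\ge c$, and likewise with $\le$.

For $V(a)=-a/2$ the extension is everywhere at least $-a/2$. This gives $TV\ge V+\frac14$.

For $V(a)=a^2/(2H)-a$ the derivative of the extension has Lipschitz constant $1/H$. With $s=-V'(a)$ and $x=1-s$, both terms in the maximum are at most $V(a)+s(1-s)+\frac1{2H}$. This gives the upper estimate.

Now let $H\le1$, and let $\kappa_0$ be the claimed value. Put $\lambda=(\sqrt5-1)/2$, so that $\lambda+\lambda^2=1$, and put $z=(3H/2-1)^+$. Let $V$ be continuous, with $V(0)=0$ and with slopes $-\lambda$, $-\frac12$, $-\lambda^2$ on $[0,z]$, $[z,H-z]$, $[H-z,H]$ respectively. Then $V(H)=-H/2$. To prove $TV=V+\kappa_0$ it suffices, as in (a), to find for each $a$ a number $y=a-x\in[a-1,a]$ with
$$V(y)=y+1-a+V(y+1)=V(a)+\kappa_0 .$$

If $H\le2/3$, take $y=a/2-\kappa_0$. Then $y\le0$ and $y+1\ge H$, and all three expressions equal $\kappa_0-a/2$.

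If $H>2/3$, then $\kappa_0=1-H+\lambda z$ and $H/2-z=1-H$. Substitution verifies the following choices.

| $a$ | range of $s$ | $y$ | common value |
|---|---|---|---|
| $z-s$ | $[0,z]$ | $H-1-\lambda s$ | $1-H+\lambda s$ |
| $z+s$ | $[0,2-2H]$ | $H-1+s/2$ | $1-H-s/2$ |
| $H-z+s$ | $[0,z]$ | $\lambda s$ | $-\lambda^2s$ |

This proves the lemma. □

With $H=1/u-1$, put
$$E_m(u)=u\,(1+V_m(0)),\qquad D(u)=\frac1{u\,\kappa(H)}.$$
By Lemma 2 the function $D$ is locally Lipschitz, and
$$m/D(u)\le E_m(u)\le m/D(u)+1.\tag{2}$$

### 3.3 The Simulation

**Theorem 1** *An average of fewer than $E_m(u)$ hypotheses can be replaced by $m$ deterministic hypotheses, provided that the success probability exceeds $u$. More formally, for $m\ge1$ and rational $u\in(0,p)$,*
$$E<E_m(u)\ \Rightarrow\ AV_E(p)\subseteq EX_{m-1}.$$

**Proof.** The deterministic strategy outputs hypotheses at ready prefixes, beginning with the first one. Suppose its $i$-th hypothesis, $i\le m$, is due at $\sigma$. Put $t=m-i$ and $a=a(\sigma)$. Let $x$ be a balance point, so that $V_{t+1}(a)=V_t(a-x)=1-x+V_t(a+1-x)$.

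The hypothesis is the following program. On any argument it runs the current hypotheses of the paths live at $\sigma$. It returns the first value that is given by a mass greater than $x$. The strategy then waits for a ready prefix $\tau\supsetneq\sigma$ such that
$$\nu(\sigma,\tau)\ge1-x\quad\text{or}\quad d(\sigma,\tau)>x.$$
If $i<m$, the next hypothesis is due at $\tau$.

Let $f\in U$, and suppose the wait never ends. Both conditions persist once they hold, and long prefixes are ready, so neither condition ever holds. The paths that identify $f$ with no output after $\sigma$ thus have mass at least $p/u-(1-x)>x$. Hence our program is total. A wrong value would eventually give $d(\sigma,\tau)>x$. So the program computes $f$.

Suppose instead that the wait ends at $\tau$, and write $\nu=\nu(\sigma,\tau)$. We use (1) and Lemma 2(a). Under the first condition,
$$\nu+V_t(a(\tau))\ge\nu+V_t(a+\nu)\ge1-x+V_t(a+1-x).$$
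Under the second,
$$\nu+V_t(a(\tau))\ge\nu+V_t(a-x+\nu)\ge V_t(a-x).$$
In both cases $e(\tau)/u+V_t(a(\tau))\ge e(\sigma)/u+V_{t+1}(a(\sigma))$.

At the first ready prefix, $e(\sigma)/u+V_m(a)\ge1+a+V_m(a)\ge1+V_m(0)$. If all $m$ waits ended, we would reach a prefix with $e(\tau)\ge E_m(u)>E$. This is impossible, so one of the waits never ends. □

## 4 Transition to identification with probability one

A team can distribute its programs among several possible continuations of the input. It can therefore remove all error at a smaller average cost than a single strategy can. Put
$$\beta(u)=\frac2{\max(u,\,3u-1)}.$$

**Theorem 2** *If the success probability exceeds $u$, then all error can be removed by multiplying the average number of hypotheses by $\beta(u)$. More formally, for rational $u\in(0,p)$,*
$$AV_E(p)\subseteq AV_{\beta(u)E}(1).$$

**Proof.** Put $\rho=u\beta(u)$. Thus $\rho=2$ if $H\ge1$, and $\rho=2/(2-H)$ if $H<1$. Choose an integer $M$ such that $\eta=1/M$ satisfies $(1+\eta)u<p$. We build a team of $M$ members, each of which identifies $U$.

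For a ready string $\sigma$ we enumerate its *children* in stages. At stage $t$ we look for a string $\tau\supsetneq\sigma$, with length and values at most $t$, such that:

1. $\tau$ extends no earlier child, and $|\tau|$ exceeds the stages at which the earlier children were found;
2. $\nu(\sigma,\tau)<1$;
3. the paths whose current hypothesis at $\tau$ computes all values of $\tau$ within $t$ steps have mass at least $1+\eta$.

If such a string exists, the least one becomes the next child. The children $\tau_1,\tau_2,\dots$ are ready and pairwise incomparable.

Write $a=a(\sigma)$, $a_j=a(\tau_j)$ and $\nu_j=\nu(\sigma,\tau_j)$. Among the paths in condition 3 for $\tau_j$, let $X_j$ consist of those with no output between $\sigma$ and $\tau_j$. The mass $x_j$ of $X_j$ satisfies
$$x_j\ge1+\eta-\nu_j>\eta.$$
The sets $X_j$ are disjoint, so $\sigma$ has finitely many children. For $i<j$, the paths in $X_i$ are live at $\sigma$, and their hypotheses at $\sigma$ are refuted by $\tau_j$. Put $d_j=x_1+\dots+x_{j-1}$. Then (1) gives
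$$0\le a_j\le a+\nu_j-d_j.\tag{3}$$
Define the share of the $j$-th child to be
$$y_j=\Big(1-\rho\nu_j+\frac\rho2(a_j-a)\Big)^+.$$

**Claim 1** $\sum_j\lceil My_j\rceil\le M$.

**Proof.** By (3), every $y_j$ is at most 1. Fix $j$ with $y_j>0$, and let $I=\{i<j:y_i>0\}$. We show that
$$y_j+\sum_{i\in I}(y_i+\eta)\le1.\tag{4}$$
We may assume that $I$ is nonempty.

If $H\ge1$, then (3) gives $y_i\le1-\nu_i\le x_i-\eta$ for $i\in I$. It also gives $y_j\le1-d_j$. These imply (4).

If $H<1$, then $1+\rho H/2=\rho$. Since $a_i\le H$, for $i\in I$ we get
$$y_i+\eta\le\rho(1-\nu_i)-\rho a/2+\eta\le\rho x_i-\rho a/2 .$$
So the sum in (4) is at most $\rho d_j-\rho a/2$. On the other hand, $\nu_j\ge d_j-a+a_j$ and $a_j\ge0$ give $y_j\le1-\rho d_j+\rho a/2$. Again (4) follows.

By (4), the integer $M-\sum_{i<j}\lceil My_i\rceil$ is at least $My_j$. It is therefore at least $\lceil My_j\rceil$. □

When $\tau_j$ is found, we *assign* to it the next $\lceil My_j\rceil$ unused numbers from $\{1,\dots,M\}$. Define a program $\Pi(\sigma,i)$ as follows. It first gives the values of $\sigma$. It then searches for a child $\tau$ of $\sigma$ to which $i$ is assigned, and continues as $\Pi(\tau,i)$. If such a child exists, the two programs are equivalent.

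On input $f$ all members compute the same chain of ready prefixes $\sigma_0\subsetneq\sigma_1\subsetneq\cdots$. Here $\sigma_0$ is the first ready prefix. To find $\sigma_{s+1}$ they search simultaneously for

- a child of $\sigma_s$ that is a prefix of $f$, and
- a ready prefix $\tau$ with $\nu(\sigma_s,\tau)\ge1$,

and take the first string found. Member $i$ outputs $\Pi(\sigma_0,i)$. It later outputs $\Pi(\sigma_{s+1},i)$, unless $\sigma_{s+1}$ is a child of $\sigma_s$ to which $i$ is assigned.

**Claim 2** *For $f\in U$ the chain is infinite.*

**Proof.** Suppose that both searches fail at $\sigma_s$. Then every longer prefix of $f$ satisfies condition 2 and extends no child. Since $(1+\eta)u<p$, every sufficiently long prefix also satisfies condition 3 at all large stages. So another child would be found after the last one, a contradiction. □

The fraction of members that output a hypothesis at $\sigma_{s+1}$ is at most
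$$\rho\,\nu(\sigma_s,\sigma_{s+1})-\frac\rho2\big(a(\sigma_{s+1})-a(\sigma_s)\big).\tag{5}$$
For a child this follows from the definition of its share. In the other case $\nu\ge1$, and (5) is at least 1. Indeed, it is at least $2\nu-\nu$ if $H\ge1$, by (1), and at least $\rho-\rho H/2=1$ if $H<1$.

Summing (5), the average number of hypotheses up to $\sigma_s$ is at most
$$1+\rho\,\nu(\sigma_0,\sigma_s)+\frac\rho2a(\sigma_0)\le\rho\,e(\sigma_s)/u\le\beta(u)E.$$
In particular each member outputs finitely many hypotheses. Its last program follows the chain forever and so computes $f$. □

## 5 Hard Classes

### 5.1 Construction of the Classes

Fix a bound $L$, a probability $q$, a positive rational $q'<q$, and integers $1\le r\le n$. List effectively all strategies $G_0,G_1,\dots$, each cut off after $L$ hypotheses. For each $G=G_i$ we construct a function $f_i$ with $f_i(0)=i$. A single team of $n$ members will identify each $f_i$ with at least $r$ members, while $G_i$ will not identify it with probability $q$. The hard class is $\{f_0,f_1,\dots\}$.

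The construction keeps a string $\sigma$, initially $\langle i\rangle$, and a set of *available* members, initially empty. Each available member owns a program whose values defined so far form a prefix of $\sigma$.

A *trial* is specified by a set $X$ of available members and a disjoint set $Y$ of members, with $|X|+|Y|=r$. Choose a symbol $b$ not used in earlier trials, and create a new program for each member of $Y$. For $s=0,1,2,\dots$, extend these programs and those of $X$ to $\tau=\sigma b0^s$. Stop when the following test succeeds:

> With probability at least $q'$, the current hypothesis of $G$ at $\tau$ computes all values of $\sigma b$ within $s$ steps.

The *gain* of a finished trial is $g=e_G(\tau)-e_G(\sigma)$, where $e_G$ is the average number of hypotheses of $G$. We then choose one of two moves.

- *Enter.* Set $\sigma=\tau$. The members of $Y$ become available, with their new programs.
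- *Skip.* Keep $\sigma$ and discard the new programs. The members of $X$ cease to be available.

If a trial never stops, put $f_i=\sigma b0^\infty$. Then $G$ does not identify $f_i$ with probability $q$, because otherwise the test would succeed for large $s$.

The team reads $i=f(0)$ and simulates the construction. For each trial whose string $\sigma b$ is a prefix of the input, the members of $Y$ output their new programs. On $f_i$ these trials are exactly the entered ones and the last one. So the $r$ members of the last set $X\cup Y$ identify $f_i$. The total number of hypotheses on $f_i$ is the sum of $|Y|$ over these trials.

It remains to give effective plans of trials in which some trial never stops.

### 5.2 Deterministic Opponents

Here the list consists of deterministic strategies, and $q'=1/2$. Of two finished trials at the same $\sigma$, at least one has gain $g\ge1$. This is because one hypothesis cannot compute both $\sigma b$ and $\sigma b'$.

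**Theorem 3** *The bound of Theorem 1 is attained. More formally, for $m\ge1$ and rational $u\in(0,1]$,*
$$AV_{E_m(u)}(u)\not\subseteq EX_{m-1}.$$

**Proof.** Take $L=m$ and $r/n=u$. The plan below involves finitely many rational numbers, and we take $r$ to be a multiple of their denominators. Begin by entering a trial with $X=\emptyset$. Now $G$ has a hypothesis and $r$ members are available.

Play rounds $t=m,m-1,\dots,1$. Suppose that $r(1+a)$ members are available at the start of round $t$, where $a\in[0,H]$ and $H=1/u-1$. Let $x$ be a balance point for $V_t(a)$. Run a trial with $|X|=xr$, putting into $Y$ as many unavailable members as possible.

If $g\ge1$, enter. This costs $(1-x)r$ hypotheses and changes $a$ to $a'=\min(H,a+1-x)$.

Otherwise skip, which leaves $r(1+a-x)$ members available. Run a second trial with $X$ as large as possible. Its gain is at least 1, and we enter. This costs $(x-a)^+r$ hypotheses and changes $a$ to $a'=(a-x)^+$.

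In both cases the cost plus $rV_{t-1}(a')$ equals $rV_t(a)$. Since $V_{t-1}\ge0$, the team outputs at most $r(1+V_m(0))=nE_m(u)$ hypotheses, counting those of an unfinished trial. If all trials stopped, $G$ would output $m+1$ hypotheses. So some trial never stops. □

### 5.3 Probabilistic Opponents

**Theorem 4** *Let $K,L\ge1$ be integers and let $p,q\in(0,1]$.*

*(a) If $L<q\lfloor K/p\rfloor$, then $EX_{K-1}(p)\not\subseteq EX_{L-1}(q)$.*

*(b) Let $u\in(0,1]$ be rational, and let $j$ be an integer with $1\le j\le1/u$. Put*
$$\Gamma=(2j+1)q-1,\qquad\gamma=ju+((j+1)u-1)^+ .$$
*If $\Gamma>0$, then $AV_E(u)\not\subseteq EX_{L-1}(q)$ for $E=1+\gamma(L/\Gamma+1)$.*

**Proof.** Take a small rational $\eta>0$ and a rational $q'\in[q-\eta,q)$.

For a finished trial, let $S$ be the set of paths of $G$ that pass the test and have no output between $\sigma$ and $\tau$. Then $\Pr S\ge q'-g$. We maintain a set $Z$ of paths, initially empty. On a skip we add $S$ to $Z$. On entering we remove from $Z$ the paths with an output between $\sigma$ and $\tau$.

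The current hypothesis of a path in $Z$ disagrees with the string $\sigma b$ of every later trial. So $S$ is always disjoint from $Z$, and we have three facts:

- The quantity $e_G(\sigma)+\Pr Z$ never decreases.
- A skip increases this quantity by at least $q'-g$.
- Immediately after entering, $\Pr Z\le1-q'$.

We use two operations.

A *refresh* runs trials with $X=\emptyset$ and a fixed $Y$. It skips while $g<q'-\eta$, and otherwise enters. Each skip increases $\Pr Z$ by more than $\eta$, so there are finitely many skips. A refresh costs $r$ hypotheses and increases $e_G(\sigma)$ by at least $q'-\eta$.

A *discard* runs trials with $Y=\emptyset$ and a fixed $X$. It enters while $g\ge\eta$, and otherwise skips and ends. Since $e_G\le L$, it enters finitely often. A discard costs no hypotheses and makes $r$ members unavailable. It increases $e_G(\sigma)+\Pr Z$ by at least $q'-\eta$.

(a) Choose $r/n\ge p$ with $\lfloor Kn/r\rfloor=\lfloor K/p\rfloor$. Perform this many refreshes, taking the sets $Y$ in cyclic order. No member outputs more than $K$ hypotheses. If all trials stopped, then for small $\eta$ we would have $e_G(\sigma)>L$, which is impossible.

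(b) Take $r/n=u$, and begin by entering a trial with $X=\emptyset$. Then repeat the following cycle, which starts and ends with at least $r$ members available.

1. Perform $j$ refreshes, each time putting into $Y$ as many unavailable members as possible. Now at least $\min(n,(j+1)r)\ge jr$ members are available.
2. Perform $j$ discards.
3. Enter a trial with $X$ as large as possible. Here $|Y|\le((j+1)r-n)^+$.

A cycle costs at most $\gamma n$ hypotheses. Step 1 increases $e_G(\sigma)$ by at least $j(q'-\eta)$. By the three facts above, steps 2 and 3 together increase it by at least $j(q'-\eta)-(1-q')$. The total increase is at least $\Gamma-(4j+1)\eta$.

For small $\eta$, completing $\lfloor L/\Gamma\rfloor+1$ cycles would give $e_G(\sigma)>L$. So one of their trials never stops. The team outputs at most $nE$ hypotheses. □

## 6 Exchange Rates

We now combine the simulations with the hard classes. For $p<q<1$ put
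$$R(p,q)=\frac{1-q+(q-p)\beta(p)}{1-p}=\begin{cases}\dfrac{3q-1}{3p-1}&\text{if }p\ge\frac12,\\[2ex]\dfrac{2q-p-pq}{p(1-p)}&\text{if }p\le\frac12.\end{cases}$$

**Theorem 5** *The number $l_k(p,q)$ grows as shown in Figure 1. More formally, fix $p\in(0,1)$ and $q\in(0,1]$, and let $k\to\infty$. The implied constants may depend on $p$ and $q$.*

*(a) If $q\le p$, then $l_k(p,q)=\frac qpk+O(1)$.*

*(b) $l_k(p,1)=D(p)k+O(k^{4/5})$. Here $pD(p)\to4$ as $p\to0$, and for $p\ge1/2$,*
$$D(p)=\frac4{3p-1+(\sqrt5-2)(3-5p)^+}.$$

*(c) If $p<q<1$, and either $p\ge1/2$ or $1/p$ is an integer, then $l_k(p,q)=R(p,q)k+O(k^{4/5})$.*

*(d) For all $p<q<1$,*
$$\frac{R(p,q)}{1+p/2}\,k-O(k^{4/5})\le l_k(p,q)\le R(p,q)k+O(k^{4/5}).$$

**Proof.** Write $K=k+1$.

For (a), put $L=\lceil qK/p\rceil\le K$. Choose a uniformly random $L$-element subset of $\{1,\dots,K\}$. Output the $i$-th hypothesis of the given strategy only if $i$ lies in this subset. The last hypothesis is kept with probability $L/K$, so the success probability is at least $pL/K\ge q$. Theorem 4(a) gives the lower bound.

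For the other upper bounds, take a rational $u\in(p-1/k,p)$. Theorem 1 and (2), with $m=\lfloor D(u)K\rfloor+1$, give $l_k(p,1)\le D(p)k+O(1)$.

If $p<q<1$, run the team of Theorem 2 with a rational probability $w$, and run the given strategy otherwise. The success probability is at least $p+w(1-p)$. The average number of hypotheses is at most $(1-w+w\beta(u))K$. For large $k$ we can choose $w=\frac{q-p}{1-p}+O(k^{-1/5})$ so that the success probability is at least $q+2K^{-1/5}$. Lemma 1 then gives $l_k(p,q)\le R(p,q)k+O(k^{4/5})$.

For the lower bounds, take instead a rational $u$ with $3k^{-1/5}\le u-p\le4k^{-1/5}$, and put $E=k-5k^{4/5}$. For large $k$, Lemma 1 gives
$$AV_E(u)\subseteq EX_k(p).$$
By (2) and Theorem 3, we have $AV_E(u)\not\subseteq EX_{m-1}$ whenever $1\le m\le D(u)(E-1)$. Since $D$ is locally Lipschitz, this proves the lower bound in (b). The two statements about $D$ follow from Lemma 2(c).

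In the same way, Theorem 4(b) gives $l_k(p,q)\ge R_jk-O(k^{4/5})$ for every integer $1\le j<1/p$ with $(2j+1)q>1$, where
$$R_j=\frac{(2j+1)q-1}{jp+((j+1)p-1)^+}.$$
If $p\ge1/2$, then $R_1=R(p,q)$. If $p=1/s$ for an integer $s$, then $R_{s-1}=R(p,q)$. This proves (c).

It remains to treat $1/p=s+\delta$ with an integer $s\ge2$ and $0<\delta<1$. The functions $R$, $R_{s-1}$ and $R_s$ are positive and affine in $q$ on $[p,1]$. We have $R_s=R$ at $q=p$, and $R_{s-1}=R$ at $q=1$. Define $q_0\in[p,1]$ by
$$\frac1{q_0}=1+\frac{2(s-1)(1-\delta)}{2-\delta}.$$
At $q_0$ both $R_{s-1}$ and $R_s$ equal $\frac{2q_0}{(2-\delta)p}$, and
$$\frac R{R_s}=1+\frac{\delta(1-\delta)p}{1-p}\le1+\frac p2 .$$
A quotient of positive affine functions is monotone. So the same bound holds for $R/R_s$ on $[p,q_0]$ and for $R/R_{s-1}$ on $[q_0,1]$. This proves (d). □

## 7 Exponentially Small Error

As $p$ tends to 1, the deterministic rate $D(p)$ tends to 2. At an error of about $2^{-k}$ the rate is 1, by [9]. The next theorem describes the passage between these values. Let $\xi_t$ be the number of heads in $t$ fair tosses, and let $h$ be the binary entropy function.

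**Theorem 6** *Let $l\ge k\ge0$ and $B=\Pr(\xi_{l+1}>k)$.*

*(a) If $\varepsilon<B/(l+2)$, then $EX_k(1-\varepsilon)\subseteq EX_l$.*

*(b) $EX_k(1-B)\not\subseteq EX_l$.*

*Consequently, for fixed $0<\theta<1$, the ratio $l_k(1-2^{-\theta k},1)/k$ tends to the unique $\mu\in(1,2)$ with $\mu(1-h(1/\mu))=\theta$.*

**Proof.** (a) Choose a rational $\varepsilon'$ with $\varepsilon<\varepsilon'<B/(l+2)$. Put $\pi_t(c)=\Pr(c+\xi_t>k+1)$. Let $\Phi_t(\sigma)$ be the average of $\pi_t(c)$, where $c$ is the number of hypotheses that a path of the given strategy has output on $\sigma$. Then $\Phi_0=0$.

Our first hypothesis is due when $\Pr(c\ge1)>1-\varepsilon'$. At that prefix $\Phi_{l+1}\ge B-\varepsilon'$.

Suppose the $i$-th hypothesis, $i\le l+1$, is due at $\sigma$, and put $t=l+1-i$. Give each path the weight $\pi_t(c+1)-\pi_t(c)\in[0,1]$. Weights of sets of paths are obtained by integration, and the total weight is $W$. Then $\Phi_{t+1}(\sigma)=\Phi_t(\sigma)+W/2$.

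Output a program that returns any value given by current hypotheses of weight greater than $W/2$. Wait for a prefix $\tau$ at which the paths with an output after $\sigma$ have weight at least $W/2-\varepsilon'$. The next hypothesis is due there.

If the wait never ends, the correct hypotheses in the vote have weight at least $W/2+\varepsilon'-\varepsilon$. So our program is correct. If the wait ends, then $\Phi_t(\tau)\ge\Phi_{t+1}(\sigma)-\varepsilon'$. Ending all $l+1$ waits would give $\Phi_0\ge B-(l+2)\varepsilon'>0$, which is impossible.

(b) Use the construction of Section 5 against deterministic strategies with $L=l+1$. Take $r=n=2^L$, and name the members by the binary strings of length $L$. First enter a trial with $X=\emptyset$.

In round $t=1,\dots,L$, let $X$ consist of the members whose $t$-th bit is 0, and let $Y$ be the rest. Enter if $g\ge1$. Otherwise skip, exchange $X$ and $Y$, and enter that trial. Each completed round forces a new hypothesis, so some trial never stops.

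All members identify the resulting function. The number of hypotheses of a random member is distributed as $1+\xi_t$ for some $t\le L$. Cutting the members off after $k+1$ hypotheses therefore loses probability at most $B$.

Finally, for $l=\lfloor\mu k\rfloor$ with $1<\mu<2$, Stirling's formula gives $B=2^{-k\mu(1-h(1/\mu))+o(k)}$. The function $\mu(1-h(1/\mu))$ decreases strictly from 1 to 0 on $[1,2]$. The last assertion follows. □

## 8 Conclusions

Kriķis and Freivalds [9] found the point at which probabilistic strategies become stronger than deterministic ones with the same number of mind changes. Daley and Kalyanasundaram [6] showed that the critical probabilities just below that point are finely spaced. Theorem 5 measures how much stronger the probabilistic strategies are. For $p\ge1/2$ three formulas give the answer to first order in $k$, for every $q$. When the probabilistic strategy is charged its average number of hypotheses, Theorems 1 and 3 locate the exact threshold for deterministic simulation.

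Two questions remain open. We have not determined the exact rate when $p<1/2$, the number $1/p$ is not an integer, and $p<q<1$. We also do not know the true order of the error term in Theorem 5(b) and (c). The exponent $4/5$ comes only from Lemma 1.
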